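# Optimal tail bounds for Kernel Fisher Linear Discriminant in Gaussian Hilbert space with unequal class covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the classification error of the Kernel Fisher Linear Discriminant for two Gaussian classes in a Hilbert space. The bound is non-asymptotic and dimension-free, and it holds for every confidence level, every regularization parameter and every pair of trace-class covariances. When the covariances and the class sizes are comparable, a matching lower bound shows that it is optimal for each individual problem, for failure probabilities from quasi-polynomially to exponentially small.

## 1 Introduction

The error of the Kernel Fisher Linear Discriminant (KFLD) [2] depends on a random training set, and a generalization bound is a statement about its upper quantiles. Durrant and Kabán [1] gave such a bound for two Gaussian classes with a common covariance operator, and they left unequal covariances for future work. Their bound involves the condition number of the covariance on the span of the data. In infinite dimensions this diverges with the sample size, and the bound eventually exceeds $1/2$.

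Later work has mostly described the *typical* error. Its limit is known when the dimension is proportional to the sample size $N$ [3, 4, 5]. Zhang et al. [6] approximate it to within nearly $N^{-1/2}$ with polynomially small failure probability, assuming proportional dimension, a common covariance and bounded parameters. Tsigler et al. [7] treat the related ridge classifier up to constant factors, under an effective rank condition. Dimension-free approximations are available for ridge regression [8, 9]. Less is known about rare training sets. In the proportional limit, the Kac–Rice method gives exponential upper bounds for empirical risk minimizers [10, 11], and large deviations of linear regression are studied in [12, 13]. None of these results determines the tail of the error of KFLD.

Here we determine that tail at finite $N$. For each $\delta$ we define a deterministic number $\mathcal E$ by a variational formula. Up to a vanishing relative correction in its logarithm, the error exceeds $\mathcal E$ with probability at most $\delta$. For comparable classes and $\log^4N\ll\log(1/\delta)\lesssim N$, it also reaches $\mathcal E$ with probability at least $\delta^{1+o(1)}$. The two covariances need not commute. We assume nothing about spectral decay, and the traces, the separation and the regularization enter the remainders only through a logarithm.

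Several ideas are borrowed. Our change of variables is a form of the Kac–Rice computation [10, 11]. We estimate an expected determinant using stable polynomials [16] and the capacity method of Gurvits [17]. Variational formulas of mean-field type, and conditioning to reduce covariance, come from [14, 15].

We first describe the problem and the classifier. We then give two Gaussian lemmas and the error for a fixed training set, derive the upper and lower bounds, and combine them in Theorem 1. The lemmas are proved in the Appendix.

### 1.1 The classification problem

Let $\mathcal H$ be a separable Hilbert space. For $y\in\{0,1\}$ we observe $N_y\ge2$ independent features from $\mathcal N(\mu_y,\Sigma_y)$, where $\Sigma_y\ne0$ is trace class. The counts are fixed and $N=N_0+N_1$. A query point comes from class $y$ with probability $\pi_y$. We write $\mathrm{err}$ for the probability that it is misclassified, given the training set.

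### 1.2 Notation

Put $\Delta=\mu_1-\mu_0$, $n_y=N_y-1$, $\sigma_y^2=1/N_y$ and $J(x)=x-1-\log x$. For a regularization parameter $\alpha>0$ and $\delta\in(0,1)$, let

$$t=\log\frac1\delta,\qquad \Lambda=N+t+\frac{\mathrm{Tr}\,\Sigma_0+\mathrm{Tr}\,\Sigma_1+\|\Delta\|^2}{\alpha}+\sum_y\Big|\log\frac{\|\Sigma_y\|}{\alpha}\Big|,\qquad L=\log\Lambda .$$

The constants $c,C$ are absolute unless stated otherwise and may change from line to line. We write "poly" for a factor of the form $\Lambda^C$.

Let $\gamma$ be the law of $g=(g_0,g_1)$, two sequences of independent standard normal coordinates in an orthonormal basis of $\mathcal H$. Thus $\Sigma_y^{1/2}g_y\sim\mathcal N(0,\Sigma_y)$. A Gaussian law $\Gamma$ for $g$, with mean $v$ and covariance $S$, has relative entropy

$$\mathrm{KL}(\Gamma)=\tfrac12\|v\|^2+\tfrac12\mathrm{Tr}\,J(S)$$

with respect to $\gamma$. It is equivalent to $\gamma$ when this is finite [20].

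### 1.3 Kernel Fisher Linear Discriminant

Let $\hat\mu_y$ be the sample mean of class $y$, and let $V_y=\sum_i(x_i-\hat\mu_y)(x_i-\hat\mu_y)^T$ be its scatter operator. KFLD assigns the label 1 to $x$ when $\langle w,x-\frac12(\hat\mu_0+\hat\mu_1)\rangle>0$, where $w$ is a positive multiple of $\big(\frac1N(V_0+V_1)+\alpha I\big)^{-1}(\hat\mu_1-\hat\mu_0)$. This vector lies in the span of the data, so the classifier is the one analysed in [1].

Multiplying the features by $b$ and $\alpha$ by $b^2$ changes neither the error nor $\Lambda$. We therefore choose units in which $N\alpha=1$, and take

$$w=(I+V_0+V_1)^{-1}(\hat\mu_1-\hat\mu_0).$$

## 2 Results

The error depends on the training set through five numbers. We compare their law with that of five polynomials of degree at most two in $g$, and then estimate probabilities for these polynomials by Gaussian changes of measure.

### 2.1 Dimension-free bounds on Gaussian sequences

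The first lemma says that a rare event contains a not much rarer one on which covariances are controlled.

**Lemma 1** *Let $t\ge1$, $K\ge C\log(2t)$ and $\gamma(E)\ge e^{-t}$. Let $f(g)$ take values in a Hilbert space, with $\|f\|\le1$ on $E$. Then there is $E'\subseteq E$ such that*

$$\log\frac1{\gamma(E')}\le t+C\Big(\frac tK+K\Big)\log(t+K),\qquad \|\mathrm{Cov}(g\mid E')\|\le\frac K2,\qquad \|\mathrm{Cov}(f\mid E')\|\le\frac1{2K}.$$

*The Gaussian law $\Gamma$ with the mean and covariance of $\gamma(\cdot\mid E')$ has $\mathrm{KL}(\Gamma)\le\log(1/\gamma(E'))$.*

**Lemma 2** *Let $Y$ be a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such, with mean zero and variance at most one. For $b>0$ and $\epsilon\in(0,1]$,*

$$\Pr\{|Y|\ge b\}\le Ce^{-cb},\qquad \Pr\{|Y|\le\epsilon\}\ge c\epsilon^4 .$$

### 2.2 Generalization error of KFLD when the training set is fixed

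Write $w_y=\Sigma_y^{1/2}w$ and define

$$a=\langle\Delta,w\rangle,\qquad r_y=\|w_y\|,\qquad s_y=(-1)^{y+1}\langle\hat\mu_y-\mu_y,w\rangle,\qquad u_y=\langle w,V_yw\rangle .$$

Let $T=(a,r_0^2,r_1^2,s_0,s_1)$ and $u=(u_0,u_1)$.

**Lemma 3** *The error of KFLD is*

$$\mathrm{err}(T)=\sum_y\pi_y\Phi(-M_y),\qquad M_y=\frac{a+s_{1-y}-s_y}{2r_y},\tag{2.1}$$

*where $\Phi$ is the standard normal c.d.f. If two values $T,T'$ have $|M_y-M_y'|\le\epsilon(1+|M_y'|)$ for both $y$, with $\epsilon\le1/2$, then*

$$\Big|\frac{\log(e/\mathrm{err}(T))}{\log(e/\mathrm{err}(T'))}-1\Big|\le C\epsilon .$$

### 2.3 Main Result: Optimal tail bound on generalization error of KFLD

#### 2.3.1 Removing the sample covariance

For $m,u\in(0,\infty)^2$ define the *surrogate model*

$$\tau_y^2=\sigma_y^2+u_y,\qquad X_y=\tau_y\Sigma_y^{1/2}g_y,\qquad R=(I+m_0\Sigma_0+m_1\Sigma_1)^{-1},\qquad w=R(\Delta+X_0+X_1).$$

Here $a$, $w_y$ and $r_y$ are defined from $w$ as before, and $s_y=\langle X_y,w\rangle+u_y-m_yr_y^2$. So $T$ is a polynomial of degree two in $g$.

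For either model, define the following functions of $(m,u,T)$:

$$k_y=\frac{m_y(\sigma_y^2+s_y+m_yr_y^2)}{n_y\tau_y^2},\qquad h_y=\frac{n_yu_y}{m_y^2r_y^2},\qquad \nu_y=\frac{m_yr_y}{\sigma_y}(h_yk_y-1).$$

They satisfy

$$s_y=\sigma_y^2\Big(\frac{n_yk_y}{m_y}-1\Big)+\sigma_yr_y\nu_y.\tag{2.2}$$

In the surrogate model, $k_y=\frac{m_y}{n_y}\big(1+\langle X_y,w\rangle/\tau_y^2\big)$. Finally let

$$\psi(m)=\log\det(I+m_0\Sigma_0+m_1\Sigma_1)+\sum_yn_yJ(m_y/n_y),\qquad \Psi=\psi-\min\psi,$$

$$G_m(u,T)=\Psi(m)+\sum_y\Big[\frac{n_y}2\big(h_yk_y^2-2k_y+1-\log h_y\big)+\frac{\nu_y^2}2\Big],\tag{2.3}$$

$$Q_m[f]=\int_{(0,\infty)^2}\mathrm E_\gamma\big[f(u,T)\,e^{-G_m(u,T)}\big]\frac{du_0\,du_1}{u_0u_1}.$$

Let $\Omega$ be the event that $\|\hat\mu_y-\mu_y\|$ and $\|V_y\|$ are at most $\Lambda^C$ for both $y$. By the $\chi^2$ tail bound [21], we can fix $C$ so that $\Pr(\Omega)\ge1-\delta/8$.

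**Lemma 4** *For every $m$ and every Borel set $\mathcal C$ on which $u_y,r_y>0$, the statistics of KFLD satisfy*

$$\Pr\{(u,T)\in\mathcal C\}\ge\Lambda^{-C}Q_m[\mathbf 1_{\mathcal C}],\tag{2.4}$$

$$\Pr\{\Omega,\ (u,T)\in\mathcal C\}\le\Lambda^{C}Q_m\Big[\mathbf 1_{\mathcal C}\prod_y(1+m_y)^2(1+u_y/r_y^2)\Big].\tag{2.5}$$

These comparisons are multiplicative, so they remain informative for very rare events. They suggest the following definition.

**Definition.** A *scenario* is a triple $(m,u,\Gamma)$, with $\Gamma$ a Gaussian law for $g$, such that $k_0=k_1=1$ at $\bar T=\mathrm E_\Gamma T$. Bars denote values at $\bar T$. Its *error* is $\mathrm{err}(\bar T)$ and its *cost* is

$$\mathrm{KL}(\Gamma)+G_m(u,\bar T)=\mathrm{KL}(\Gamma)+\Psi(m)+\sum_y\Big[\frac{n_y}2J(\bar h_y)+\frac{\bar\nu_y^2}2\Big].\tag{2.6}$$

It is *$K$-regular* if

$$\|S\|\le K,\qquad \|\mathrm{Cov}_\Gamma(w_y)\|\le\frac{\bar r_0^2+\bar r_1^2}K\quad(y=0,1),\qquad \mathrm{Var}_\Gamma(a)\le\frac{\bar r_0^2+\bar r_1^2}N.\tag{2.7}$$

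Let $\mathcal E_K(b)$ be the supremum of the errors of $K$-regular scenarios with cost at most $b$.

*Comments.* Every term of (2.6) is non-negative. The cost is zero when $\Gamma=\gamma$, $m_y=n_y/(1+\mathrm{Tr}\,\Sigma_yR)$ and $\bar h_y=1$. These are fixed-point equations of the kind that describe the typical error [3–6]. The restrictions (2.7) make $\bar T$ representative of $T$ under $\Gamma$.

From now on $K=\max(\sqrt t,C_1L)$, with $C_1$ a large absolute constant.

#### 2.3.2 Upper-bounding the error

We show that, with probability at least $1-\delta$, some $K$-regular scenario of cost at most $t+CLK$ satisfies

$$|M_y-\bar M_y|\le c\,(1+|\bar M_y|)/N,\qquad y=0,1.\tag{2.8}$$

Here $c$ can be any prescribed positive constant.

*Step 1: the range of the statistics.* With probability at least $1-\delta/4$, the event $\Omega$ holds and

$$e^{-\mathrm{poly}}\le u_y,r_y\le\mathrm{poly},\qquad |a|,|s_y|\le\mathrm{poly}.\tag{2.9}$$

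The upper bounds follow from $\Omega$ and $\|w\|\le\|\hat\mu_1-\hat\mu_0\|$. Given scatter operators of norm at most poly, $w_y$ is Gaussian, and its covariance has norm at least

$$N^{-1}\big\|\Sigma_y^{1/2}(I+V_0+V_1)^{-1}\Sigma_y^{1/2}\big\|^2\ge\|\Sigma_y\|^2/\mathrm{poly}.$$

A one-dimensional Gaussian density bound now gives the lower bound on $r_y$. Next, $V_y$ is a sum of $n_y$ independent terms $zz^T$ with $z\sim\mathcal N(0,\Sigma_y)$. Let $w^-$ be the weight vector with one such term removed. Then $\sqrt{u_y}\ge|\langle z,w\rangle|\ge|\langle z,w^-\rangle|/(1+\|z\|^2)$. The lower bound on $r_y$ applies also to $w^-$, which is independent of $z$. This gives the lower bound on $u_y$.

Let $\hat m_y(u,T)$ be the unique positive root of the quadratic equation $k_y=1$. We have $k_y<1$ exactly when $m_y<\hat m_y$. On (2.9), $\hat m_y\ge1/\mathrm{poly}$.

To bound $\hat m_y$ from above, apply (2.5) with $m_y=B\ge1$ and $m_{1-y}=1$ to the part of (2.9) where $\hat m_y>B$. There $k$, $\log h$ and $\log(1+u/r^2)$ are at most poly for both classes, uniformly in $B$. Also $\Psi(m)\ge B/2-\mathrm{poly}$. The probability is therefore at most $B^2e^{\mathrm{poly}-B/2}$. Outside a further event of probability $\delta/4$, both $\hat m_y$ are at most poly.

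*Step 2: cells.* Let $r_{\min}$ be the lower bound in (2.9). Cover the remaining range by cells, on which each of

$$\log u_y,\qquad \log r_y,\qquad \log\hat m_y,\qquad \operatorname{arsinh}\big((a+s_{1-y}-s_y)/r_{\min}\big)$$

is confined to a closed interval of length $\epsilon=\Lambda^{-C}$, with $C$ large. There are polynomially many cells. For fixed $u$, a cell is convex in $T$, because $k_y$ is affine in $T$. The margins of any two points of a cell satisfy (2.8).

Choose a point in a cell, and let $m$ and $G^*\ge0$ be the values of $\hat m$ and $G_{\hat m}$ there. Across the cell, $|k_y-1|\le\mathrm{poly}\cdot\epsilon$, while $h_y$ and $m_yr_y$ vary by a relative amount $O(\epsilon)$. At the chosen point, $h_y\le C(1+G^*)$ and $m_yr_yh_y/\sigma_y\le\mathrm{poly}+\sqrt{2G^*}$. The derivatives of $\Psi$ in $\log m_y$ are at most poly. So throughout the cell

$$|G_m-G^*|+|G_{\hat m}-G^*|\le\Lambda^{-2}(1+G^*).\tag{2.10}$$

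Let $E_u$ be the set of $g$ for which the surrogate statistics $(u,T)$ lie in the cell. Since $u_y/r_y^2=h_ym_y^2/n_y$, inequality (2.5) gives

$$\Pr\{\Omega,\ \text{cell}\}\le\mathrm{poly}\cdot(1+G^*)^2e^{-(1-\Lambda^{-2})G^*}\sup_u\gamma(E_u).$$

Discard the cells for which the left side is less than $\delta/2$ divided by the number of cells. This loses probability at most $\delta/2$. Each remaining cell has $G^*\le C(t+L)$, and hence has a value of $u$ with

$$G^*+\log(1/\gamma(E_u))\le t+CL.\tag{2.11}$$

*Step 3: a scenario in each remaining cell.* Under $\gamma(\cdot\mid E_u)$, Gaussian tails give $\mathrm E\langle x,g\rangle^2\le C(t+L)\|x\|^2$ for all $x$. With expectations under this law, the symmetry of $R$ gives

$$a-\mathrm Ea=\sum_y\tau_y\big(\langle\mathrm Ew_y,g_y-\mathrm Eg_y\rangle-\langle\mathrm Eg_y,w_y-\mathrm Ew_y\rangle\big).$$

So $\mathrm{Var}(a)\le\mathrm{poly}\cdot r_*^2$, where $r_*^2$ is the minimum of $r_0^2+r_1^2$ on the cell. By Chebyshev's inequality and pigeonholing, we can restrict $E_u$ so that $a$ lies in an interval of length $r_*/\sqrt N$, losing a polynomial factor in measure.

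Now apply Lemma 1 with $f=(w_0,w_1)/(\sqrt2\,r_*)$. The resulting Gaussian law satisfies (2.7) with $\|S\|\le K/2$, and

$$\mathrm{KL}(\Gamma)\le\log(1/\gamma(E_u))+CLK.$$

Since $T$ has degree two, $\bar T=\mathrm E[T\mid E']$. By convexity, $(u,\bar T)$ lies in the cell.

It remains to make $k_y=1$ exactly. Put $m'=\hat m(u,\bar T)$ and $g_y'=g_y+(m_y'-m_y)w_y/\tau_y$. The triple $(m',u,g')$ produces the same $w$ and $T$ as $(m,u,g)$. We have $g'=Ag+b$, where $\|b\|$ and the trace norm of $A-I$ are at most $\mathrm{poly}\cdot\epsilon$. Hence $\|ASA^T\|\le K$. The identity

$$\mathrm{Tr}\,J(ASA^T)=\mathrm{Tr}\,J(S)+\mathrm{Tr}(ASA^T-S)-2\log\det A$$

shows that the relative entropy increases by at most 1. So $m'$, $u$ and the law of $g'$ form a $K$-regular scenario in the cell. By (2.10) and (2.11) its cost is at most $t+CLK$. This proves (2.8).

#### 2.3.3 Lower-bounding the error

In this subsection assume, for some $\kappa\ge1$, that

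$$\kappa^{-1}\Sigma_0\preceq\Sigma_1\preceq\kappa\Sigma_0,\qquad N\le\kappa\min(N_0,N_1),\qquad t\le\kappa N.\tag{2.12}$$

Constants may now depend on $\kappa$. Assume also that $Lt^{-1/4}$ is below a small constant, so that $K=\sqrt t$, and put $\chi=L\sqrt K$.

Fix a $K$-regular scenario $(m,\bar u,\Gamma)$ of cost at most $2t$. We show that

$$\Pr\Big\{|M_y-\bar M_y|\le\frac{C\chi}{\sqrt t}(1+|\bar M_y|),\ y=0,1\Big\}\ge\exp\big(-\mathrm{cost}-C\chi\sqrt t\big).\tag{2.13}$$

*Step 1: scales.* The bound on the cost gives $\bar h_y\asymp1$, $|\bar h_y-1|\le C\sqrt{t/N}$ and $|\bar\nu_y|,\|v\|\le C\sqrt t$. Comparing $\psi(m)$ with $\psi\big(\frac{m_1}{2\kappa},\frac{m_1}2\big)$ and with $\psi(m/2)$ gives

$$n_0\log\frac{m_1}{2\kappa m_0}\le2t+N,\qquad \mathrm{Tr}(I-R)+m_0+m_1\le4t+2N.$$

By symmetry, $m_0\asymp m_1\le CN$. Put $r=\bar r_0$, $\rho=m_0r$, $\omega=\min(1,\rho)$ and $\tau=\rho/(\omega\sqrt N)$. For both classes,

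$$\bar r_y\asymp r,\qquad \bar u_y\asymp\rho^2/N,\qquad \bar\tau_y\asymp\tau .$$

The surrogate model satisfies $\|w\|^2+u_0+u_1=a+s_0+s_1$. Taking expectations and using (2.2), the number $b=(\mathrm E_\Gamma\|w\|^2)^{1/2}$ obeys $b^2\le\mathrm{poly}\cdot b+C/m_0$. Hence $\rho\le\mathrm{poly}$.

*Step 2: the effect of changing $u$.* Since $m_yR^{1/2}\Sigma_yR^{1/2}\preceq I-R$, the $\chi^2$ tail bound shows that

$$F_0=\big\{\|R^{1/2}\Sigma_y^{1/2}g_y\|^2\le CN/m_0,\ y=0,1\big\}$$

has $\gamma(F_0)\ge1-e^{-4t}$. Take $g\in F_0$ and $u\asymp\bar u$ with $|k_y|\le2$. Then $\langle\Sigma_y^{1/2}g_y,w\rangle$ is $O(N\tau/m_0)$, and so is $\langle\Sigma_y^{1/2}g_y,R\Delta\rangle$.

Change each $u_y$ by a relative amount at most $\theta\le1/2$. Each $\tau_y$ changes by some $\tau_y'-\tau_y=O(\theta\omega^2\tau)$, and $w$ changes by $\sum_y(\tau_y'-\tau_y)R\Sigma_y^{1/2}g_y$. By Cauchy–Schwarz,

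$$r_y,\ k_y,\ a\quad\text{change by at most}\quad C\theta\omega r,\quad C\theta\omega^2,\quad C\theta\rho r,\quad\text{respectively}.\tag{2.14}$$

*Step 3: fluctuations under $\Gamma$.* At $u=\bar u$, regularity gives

$$\|\mathrm{Cov}(w_y)\|\le Cr^2\min\Big(\frac1K,\frac K{\omega^2N}\Big),\qquad \mathrm{Var}(r_y^2)\le4\bar r_y^2\|\mathrm{Cov}(w_y)\|.$$

Splitting $g_y$ and $w_y$ into their means and centred parts gives

$$\mathrm{Var}\langle g_y,w_y\rangle\le C\big(\|v\|^2\|\mathrm{Cov}(w_y)\|+K\bar r_y^2\big)\le CKr^2.$$

The quadratic polynomial $\log(d\Gamma/d\gamma)$ has mean $\mathrm{KL}(\Gamma)$. Its variance is $\langle v,Sv\rangle+\frac12\|S-I\|_{HS}^2\le2K\,\mathrm{KL}(\Gamma)$, because $(x-1)^2\le2KJ(x)$ for $0<x\le K$.

Put $\epsilon_r=\min\big(\chi/\sqrt t,\ \chi/(\omega\sqrt N)\big)$. Call $(u,g)$ *close* if

$$|r_y/\bar r_y-1|\le C\epsilon_r,\qquad |k_y-1|\le C\chi\omega/\sqrt N,\qquad |a-\bar a|\le C\chi r/\sqrt N .$$

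By Lemma 2, $(\bar u,g)$ is close and $\log(d\Gamma/d\gamma)\le\mathrm{KL}(\Gamma)+C\chi\sqrt t$, except with $\Gamma$-probability below any prescribed power of $1/\Lambda$. So every event of $\Gamma$-probability at least $1/\mathrm{poly}$ contains an event $F$ on which $(\bar u,g)$ is close and

$$\gamma(F)\ge\exp\big(-\mathrm{KL}(\Gamma)-C\chi\sqrt t\big)\ge e^{-3t}.\tag{2.15}$$

*Step 4: matched points.* Closeness alone does not control $G_m$, which is very sensitive to $H_y=h_yk_y$. Call a close point *matched* if also

$$|H_y-\bar h_y|\le\frac{C\chi}{(1+\rho)\sqrt N},\qquad y=0,1.$$

At a matched point, $\nu_y=\bar\nu_y+O(\chi)$. The identity

$$hk^2-2k+1-\log h=J(H)+(H-1)(k-1)-J(k)$$

then gives $G_m(u,T)\le G_m(\bar u,\bar T)+C\chi\sqrt t$. By (2.2), $|s_y-\bar s_y|\le C\chi r/\sqrt N$. Hence $|M_y-\bar M_y|\le C\epsilon_r(1+|\bar M_y|)$.

For $g\in F_0$, (2.14) shows that a matched point stays matched, with larger constants, when $u$ changes by a relative amount $1/((1+\rho)\sqrt N)$. This amount is at least $1/\mathrm{poly}$. By (2.4) and Fubini's theorem, (2.13) follows once we find a set satisfying (2.15) in which every $g$ has a matched $u\asymp\bar u$. Intersecting with $F_0$ preserves (2.15).

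*Step 5: the case $\rho\le1$.* Take $F\subseteq F_0$ as in (2.15). Choose $u_y=\bar u_yr_y^2/\bar r_y^2$, with $r_y$ evaluated at $(\bar u,g)$. Apply (2.14) with $\theta=C\epsilon_r$, noting that $\omega=\rho$ and $\theta\omega\le C\chi/\sqrt N$. The point $(u,g)$ is close and has $h_y=\bar h_y(1+O(\chi/\sqrt N))$. So it is matched.

*Step 6: the case $\rho>1$.* We keep $u=\bar u$ and put

$$\beta_y=\frac{n_y\bar\tau_y^2}{m_y}\Big(k_y-\frac{r_y^2}{\bar r_y^2}\Big).$$

The prefactor is of order $\rho r$, and $H_y=\bar h_yk_y\bar r_y^2/r_y^2$. So $(\bar u,g)$ is matched if $a$ and $r_y$ satisfy the closeness bounds and both $|\beta_y|\le2r/\sqrt N$.

Under $\Gamma$, the quadratic polynomial $\beta_0+\beta_1$ has mean zero and standard deviation at most $C\rho r$. By Lemma 2, $|\beta_0+\beta_1|\le r/\sqrt N$ with probability at least $1/\mathrm{poly}$. Take $F$ inside this event as in (2.15). On $F$, closeness gives $|\beta_0|\le C\chi\tau r$.

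Now work under $\gamma$ and condition on $w$, which is equivalent to conditioning on $X_0+X_1$. Each $\beta_y$ is $\langle X_y,w\rangle$ plus a function of $w$. So $a$, $r_y$ and $\beta_0+\beta_1$ are fixed, while $\beta_0$ is normal with variance

$$\varsigma^2=\inf_{f\in\mathcal H}\Big(\bar\tau_0^2\|\Sigma_0^{1/2}(w-f)\|^2+\bar\tau_1^2\|\Sigma_1^{1/2}f\|^2\Big)\asymp\tau^2r_0^2,$$

by (2.12). Write $\beta_0=\varsigma(Z-z(w))$ with $Z$ standard normal. Removing $\{|Z|>C\sqrt t\}$ from $F$ preserves (2.15). On what remains, $|Z-z(w)|\le C\chi$ and $|z(w)|\le C\sqrt t$.

For such $w$, the normal density varies by a factor at most $e^{C\chi\sqrt t}$ on $|Z-z(w)|\le C\chi$. Therefore

$$\gamma\big(|\beta_0|\le r/\sqrt N\ \big|\ w\big)\ge\frac{e^{-C\chi\sqrt t}}{\mathrm{poly}}\,\gamma(F\mid w).$$

Integrating over those $w$ with $\gamma(F\mid w)>0$ gives a set that satisfies (2.15) and on which $(\bar u,g)$ is matched. This completes the proof of (2.13).

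#### 2.3.4 Putting everything together

Apply Lemma 3 to (2.8), noting that $x\mapsto x(e/x)^{1/N}$ is increasing. This gives part (a) below, and shows that the scenarios defining $\mathcal E$ exist. Apply Lemma 3 to (2.13), for a scenario whose error is sufficiently near the supremum. Since $LK\le\chi\sqrt t=Lt^{3/4}$, this gives part (b).

**Theorem 1** *There are absolute constants $C_1,C_2$ with the following property. For any $\alpha>0$ and $\delta\in(0,1)$, let*

$$t=\log(1/\delta),\qquad K=\max(\sqrt t,C_1L),\qquad \mathcal E=\mathcal E_K(t+C_2LK).$$

*(a) For all means, all non-zero trace-class covariances and all $N_0,N_1\ge2$, the generalization error of KFLD satisfies*

$$\Pr\big\{\mathrm{err}>\mathcal E\,(e/\mathcal E)^{1/N}\big\}\le\delta .$$

*(b) There is a constant $C_\kappa$, depending only on $\kappa$, such that if (2.12) holds and $\varepsilon:=C_\kappa Lt^{-1/4}\le1$, then*

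$$\Pr\big\{\mathrm{err}\ge\mathcal E\,(e/\mathcal E)^{-\varepsilon}\big\}\ge\delta^{1+\varepsilon}.$$

Part (b) concerns the given problem, rather than the worst member of a class. Any number that bounds its error with failure probability below $\delta^{1+\varepsilon}$ is at least $\mathcal E(e/\mathcal E)^{-\varepsilon}$. If $\Lambda$ is polynomial in $N$, then $\varepsilon\to0$ as soon as $t\gg\log^4N$. The covariance condition in (2.12) is automatic in the setting of [1], and $\|\Sigma_y^{-1/2}\Delta\|$ may be infinite.

Part (a) can be relaxed to an optimization over finitely many real variables. To do so, drop (2.7) and replace $\mathrm{KL}(\Gamma)$ by its lower bound

$$\sup_{\lambda\in\mathbb R^5}\big\{\lambda\cdot\bar T-\log\mathrm E_\gamma e^{\lambda\cdot T}\big\},$$

in which the expectation is an explicit Gaussian integral. For comparison with [1] we also record a cruder closed form.

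**Corollary 1 (to Theorem 1)** *Let $\Sigma_0=\Sigma_1=\Sigma$, $\Delta\ne0$ and $N\le\kappa\min(N_0,N_1)$. Put*

$$D^2=\langle\Delta,(\Sigma+\alpha I)^{-1}\Delta\rangle,\qquad d=\mathrm{Tr}\,\Sigma(\Sigma+\alpha I)^{-1},\qquad \eta=C_\kappa\Big(1+\frac1D\Big)^2\sqrt{\frac{d+t+L^2}N}.$$

*If $\eta\le1$, then $\mathcal E\le\Phi\big(-(1-\eta)D/2\big)$.*

Fix $\delta$ and an infinite-dimensional problem with positive definite $\Sigma$. Let $N\to\infty$ and $\alpha\to0$, with $N\alpha$ bounded below. Dominated convergence gives $\alpha d\to0$, so $\eta\to0$. Our bound is then asymptotically at most $\Phi(-\|\Sigma^{-1/2}\Delta\|/2)$, the Bayes error for equal priors.

In [1], the separation term is multiplied by a factor that vanishes as the condition number of $\Sigma$ on the span of the data grows. The smallest eigenvalue on that span is at most $\lambda_N(\Sigma)\to0$, while the largest does not decrease. So the bound of [1] has limit inferior at least $\Phi(2)$ on the same problem.

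## 3 Conclusions

We obtained a dimension-free bound on the error of KFLD at every confidence level, without assuming a common covariance. For comparable classes it is sharp, on the logarithmic scale, in both the error and the failure probability. We proved sharpness only under (2.12) and for $\log(1/\delta)\gg L^4$, although the comparison in Lemma 4 holds without these restrictions. We did not compute the constants. The change of variables relies on Gaussian classes, and the corresponding tail for other feature distributions remains open.

## Appendix

### Proof of Lemma 1

Put $\Theta=C_0\log(t+K)$, with $C_0$ large, and $\iota=(t+K)^{-2}$. The hypothesis lets us assume $K\ge64\Theta$.

A *pin of the first kind* is an event $\{\langle x,g\rangle\in I\}$, where $x$ is a unit vector and $I$ is an interval of length $\iota$ at distance at least $\sqrt K/4$ from zero. A *pin of the second kind* has $f$ in place of $g$, and distance at least $1/(4\sqrt K)$.

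Consider families of $j_1$ and $j_2$ pins of the two kinds, with orthonormal directions within each kind, whose intersection $E'$ with $E$ satisfies $\gamma(E')\ge e^{-t-(j_1+j_2)\Theta}$. The empty family qualifies. Bessel's inequality gives $j_2\le16K$. Independence gives $\gamma(E')\le e^{-j_1K/32}$, so $j_1\le64t/K+16K$. Take a maximal family. Its measure satisfies the stated bound, and also $\gamma(E')\ge e^{-t_1}$ with $t_1=2t+K^2$.

Condition on $E'$. By maximality, each further pin in an orthogonal direction has probability below $e^{-\Theta}$. Let $x$ be a unit vector orthogonal to the directions of the first kind. Values $|\langle x,g\rangle|\ge b:=C\sqrt{t_1}$ contribute at most 1 to the second moment, by Gaussian tails. Hence

$$\mathrm E\langle x,g\rangle^2\le K/16+2(b/\iota+1)b^2e^{-\Theta}+1\le K/16+2 .$$

On the span of those directions, the covariance has trace at most $j_1\iota^2\le1$. So $\|\mathrm{Cov}(g)\|\le K/16+3\le K/2$. In the same way,

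$$\|\mathrm{Cov}(f)\|\le\frac1{16K}+2(1/\iota+1)e^{-\Theta}+16K\iota^2\le\frac1{2K}.$$

Finally, $\gamma(\cdot\mid E')$ has relative entropy $\log(1/\gamma(E'))$. Among laws with given first and second moments, the Gaussian has the least relative entropy with respect to $\gamma$. Apply this to finitely many coordinates and pass to the limit. ∎

### Proof of Lemma 2

By approximation and scaling we may assume finitely many variables and variance one. The tail bound is standard hypercontractivity [19]. Hypercontractivity also gives $\mathrm E|Y|\ge c$ and $\mathrm E\|\nabla Y\|^4\le C$. Since $\mathrm EY=0$, both $\{Y>0\}$ and $\{Y<0\}$ have probability at least some $c_0>0$.

Let $p=\Pr\{|Y|\le\epsilon\}$ and suppose $p<c_0/2$. The truncation of $Y$ to $[-\epsilon,\epsilon]$ then has variance at least $c\epsilon^2$. By the Gaussian Poincaré inequality, this variance is at most $\mathrm E[\|\nabla Y\|^2\mathbf 1_{|Y|\le\epsilon}]\le C\sqrt p$. ∎

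### Proof of Lemma 3

For a query from class $y$, the score is normal with variance $r_y^2$ and mean $(-1)^{y+1}(a+s_{1-y}-s_y)/2$. This is the usual calculation [1], and it gives (2.1).

The function $\phi(x)=1-\log\Phi(-x)$ satisfies $0\le(\log\phi)'(x)\le C/(1+|x|)$, by the standard bounds on Mills' ratio. So $\phi(M_y)\le b\,\phi(M_y')$ with $b=e^{C\epsilon}$. Jensen's inequality gives

$$\mathrm{err}(T)/e=\sum_y\pi_ye^{-\phi(M_y)}\ge(\mathrm{err}(T')/e)^b .$$

The same holds with $T$ and $T'$ exchanged. ∎

### Proof of Lemma 4

*Change of variables.* First let $\mathcal H=\mathbb R^p$. Write $V_y=\Sigma_y^{1/2}W_y\Sigma_y^{1/2}$ and $(-1)^{y+1}(\hat\mu_y-\mu_y)=\sigma_y\Sigma_y^{1/2}\xi_y$. Here $W_y$ is standard Wishart with $n_y$ degrees of freedom, $\xi_y$ is standard normal, and all four are independent. Define

$$x_y=\sigma_y\xi_y-(W_y-m_yI)w_y,\qquad X_y=\Sigma_y^{1/2}x_y .$$

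Then $w=R(\Delta+X_0+X_1)$ and $s_y=\langle X_y,w\rangle+u_y-m_yr_y^2$, as in the surrogate model. Given $W_0,W_1$, the map from $\xi$ to $x$ is an affine bijection. By Sylvester's determinant identity, $x$ has conditional density

$$\det(I+V_0+V_1)\,\det R\ \prod_y\varphi_{\sigma_y}\big(x_y+(W_y-m_yI)w_y\big),$$

where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

Fix $x$, and hence $w$. For each class, dropping the index, let $\mathbf e=w_y/r_y$ and $P=I-\mathbf e\mathbf e^T$. The Bartlett decomposition gives

$$W=ff^T+W',\qquad f=\sqrt q\,\mathbf e+\zeta,$$

where $q\sim\chi^2_n$, $\zeta\sim\mathcal N(0,P)$ and $W'$ is Wishart with scale $P$ and $n-1$ degrees of freedom. These three are independent. We have $u=qr^2$ and $Ww_y=qw_y+\sqrt u\,\zeta$.

Integrating the Gaussian factor over $\zeta$ gives

$$\frac\tau\sigma\,e^{(z_1^2-z_2^2)/2}\varphi_\tau(x),\qquad z_1=\frac{\langle X,w\rangle}{\tau r}=\frac{\tau(nk-m)}{mr},\qquad z_2=\frac s{\sigma r}=\frac{\sigma(nk-m)}{mr}+\nu .$$

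It also tilts the law of $\zeta$ to $\mathcal N(-\sqrt u\,Px/\tau^2,\ \sigma^2P/\tau^2)$. Let $\mathcal D$ be the expectation of $\det(I+V_0+V_1)$ under the tilted laws, given $q_0,q_1$.

The law of $q$ is $c_ne^{-nJ(q/n)/2}\,du/u$, with $c_n\asymp\sqrt n$. With $b=m/n$ we have $q/n=hb^2$ and

$$z_1^2-z_2^2=n(-hk^2+hb^2+2k-2b)-\nu^2.$$

So $\frac12(z_1^2-z_2^2)-\frac n2J(q/n)+nJ(b)$ is minus the summand in (2.3). Since $\log\det R=-\psi(m)+\sum_yn_yJ(m_y/n_y)$, the joint law of $(x,u)$ is exactly

$$\mathcal D\,e^{-\min\psi}\,e^{-G_m(u,T)}\prod_yc_{n_y}\frac{\tau_y}{\sigma_y}\varphi_{\tau_y}(x_y)\,dx_y\frac{du_y}{u_y}.\tag{A.1}$$

*Removing the tilt.* Let $\mathcal D_0$ be the expected determinant with each $W_y$ replaced by $W_y'$. The rank-one update formula gives

$$\mathcal D_0\le\mathcal D\le\mathcal D_0\prod_y\big(1+\mathrm E\|\Sigma_y^{1/2}f_y\|^2\big).\tag{A.2}$$

The same argument for the original law shows that $\mathcal D_1=\mathrm E\det(I+V_0+V_1)$ lies between $\mathcal D_0$ and $\mathrm{poly}\cdot\mathcal D_0$.

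The event $\Omega$ implies $\|w\|,u_y\le\mathrm{poly}$ and $\|X_y\|\le\mathrm{poly}\cdot(1+m_y)$. Also

$$\sqrt u\,\|\Sigma^{1/2}Px\|\le\sqrt u\,\|X\|+\sqrt{q\|\Sigma\|}\,|\langle X,w\rangle| .$$

For such $(x,u)$, each factor of the product in (A.2) is at most $\mathrm{poly}\cdot(1+m_y)^2(1+q_y)$, and $\tau_y/\sigma_y\le\mathrm{poly}$. Thus (2.4) and (2.5) follow from (A.1) once we show

$$c\le\mathcal D_1e^{-\min\psi}\le CN.\tag{A.3}$$

*The expected determinant.* If $\phi(m)=\phi(0)\prod_j(1+b_jm)$ with $\phi(0)>0$ and $b_j\ge0$, then

$$(1+\partial)^n\phi(0)=\frac{n!\,e^n}{n^n}\,\phi(m)\,e^{nJ(m/n)}\Pr\{Y_m=n\}.$$

Here $Y_m$ is a Poisson($m$) variable plus independent Bernoulli variables with means $b_jm/(1+b_jm)$. At the minimizer of $\phi(m)e^{nJ(m/n)}$, it has mean $n$ and variance at most $n$. A sum of independent Bernoulli variables with integer mean has that mean as a mode [18], and this passes to the Poisson limit. Chebyshev's inequality gives $\Pr\{Y_m=n\}\ge c/\sqrt n$. Hence

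$$c\le\frac{(1+\partial)^n\phi(0)}{\min_m\phi(m)e^{nJ(m/n)}}\le C\sqrt n.\tag{A.4}$$

For $z\sim\mathcal N(0,\Sigma)$ we have $\mathrm E\det(A+zz^T)=(1+\partial_m)\det(A+m\Sigma)|_{m=0}$. Iterating,

$$\phi_1(m_1):=\mathrm E\det(I+V_0+m_1\Sigma_1)=(1+\partial_{m_0})^{n_0}\det(I+m_0\Sigma_0+m_1\Sigma_1)\big|_{m_0=0},$$

and $\mathcal D_1=(1+\partial)^{n_1}\phi_1(0)$. The determinant on the right is real stable, meaning that it has no zeros with both variables in the open upper half-plane. Applying $1+\partial$ preserves this property, and so does fixing a variable at a real value unless the result is zero [16]. So $\phi_1$ has only real roots, and they are negative because $\phi_1>0$ on $[0,\infty)$. Applying (A.4) first in $m_0$ and then in $m_1$ proves (A.3).

*Infinite dimensions.* Project the data, and the vectors $X_y$, onto the first $p$ coordinates. The statistics of both models converge almost surely. The function $\psi$ converges uniformly on bounded sets and its minimizers have $m_y\le n_y$, so $\Psi$ converges too. The constants above do not depend on $p$. Both inequalities therefore pass to the limit for non-negative continuous test functions with compact support in $\{u_y,r_y>0\}$, and hence hold for Borel sets. ∎

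### Proof of Corollary 1

Constants may depend on $\kappa$. Take a scenario of cost at most $t'=t+C_2LK\le C(t+L^2)$, and put $\epsilon^2=(d+t')/N$, which is small.

Let $b=\min(1,m_0/n_0,m_1/n_1)$. The function $\log\det(I+b(n_0+n_1)\Sigma)$ is convex in $\log b$, with slope at most $d$ at $b=1$. Comparing $\psi(m)$ with $\psi(n_0,n_1)$ gives

$$\sum_yn_yJ(m_y/n_y)\le t'+d\log(1/b)\le t'+d\,(1+J(b)).$$

Hence $m_y=n_y(1+O(\epsilon))$ and $\|R^{1/2}\Delta\|=(1+O(\epsilon))D/\sqrt N$. The cost also gives $\bar h_y\le2$.

Write $r=\bar r_0=\bar r_1$ and $z^2=\mathrm E_\Gamma\|R^{1/2}(X_0+X_1)\|^2$. Since $S\preceq2I+2J(S)$, we have $\mathrm E_\Gamma\|R^{1/2}\Sigma^{1/2}g_y\|^2\le C\epsilon^2$. Therefore

$$z\le C\epsilon\max_y\tau_y\le C\epsilon\big(N^{-1/2}+\sqrt N\,r\big),\qquad \sqrt{m_0+m_1}\;r\le\|R^{1/2}\Delta\|+z .$$

These give $z\le C\epsilon(1+D)/\sqrt N$. By Cauchy–Schwarz and (2.2),

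$$Nr\le D+C\epsilon(1+D),\qquad N\bar a\ge D^2-C\epsilon(1+D)^2,\qquad N|\bar s_y|\le C\epsilon(1+D).$$

Substituting in (2.1) gives $\bar M_y\ge(1-\eta)D/2$. ∎
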